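# Exact Structured Risk Minimization in Quasi-Polynomial Time, Independently of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an exact cutting plane algorithm (ECA) for training structured output support vector machines. The output space may be any set of 0/1 vectors of length $N$ that is accessible through an inference oracle. The features, losses and regularization constant may be arbitrary real numbers. We prove that ECA finds the exact optimum with $N^{O(\log N)}$ oracle calls and real-number operations, of which polynomially many are root extractions. The bound contains no precision parameter, condition number or bit length. To our knowledge, all earlier bounds of this kind for general output spaces are exponential in the dimension. More generally, ECA minimizes any real convex quadratic over any 0/1 polytope given by a linear optimization oracle, and decides whether such a polytope meets a given real polyhedron. This includes polytopes that have no small linear programming formulation.

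**Keywords:** risk minimization, structured output learning, cutting planes, exact optimization, oracle polytopes

## 1. Introduction

Parsing, sequence annotation and matching call for classifiers whose labels are combinatorial objects. Such classifiers are commonly trained by minimizing a regularized risk (Tsochantaridis et al., 2005), which can be written as

$$w^*=\operatorname*{argmin}_{w\in\mathbb R^n}F(w):=\tfrac12\|w\|^2+\max_{z\in\mathcal Z}\langle b+A^\top w,z\rangle. \tag{1}$$

A vector $z$ records which of $N$ parts occur in a joint labeling of the training examples. The real matrix $A$ and the real vector $b$ hold the features, the losses and the regularization constant. We allow any nonempty $\mathcal Z\subset\mathbb Z^N$ with entries of absolute value at most $2^N$. It is accessed only through an *inference oracle*, which returns a maximizer of $\langle u,z\rangle$ over $\mathcal Z$ for any rational vector $u$.

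Cutting plane solvers reach precision $\varepsilon$ in $O(1/\varepsilon)$ iterations, with constants that depend on the data (Teo et al., 2007; Joachims et al., 2009). Franc and Sonnenburg (2009) speed them up with a line-search. This is a one-dimensional version of (1), and they solve it exactly, at a cost that does not depend on the numbers involved. Their procedure enumerates the labels, and they leave structured outputs as future work. We ask for more: can the *whole* structured problem be solved exactly, at a cost independent of the numbers?

Several partial answers are known. For rational data, the ellipsoid method takes time polynomial in the bit length (Grötschel et al., 1988). Frank and Tardos (1987) remove this dependence for linear objectives, and Radzik (1992) for linear fractional ones. Parametric search handles $n$ real side constraints at a cost exponential in $n$ (Norton et al., 1992; Cslovjecsek et al., 2020). The oracle algorithm of Dadush et al. (2026) depends on a condition number of the constraints. Cui et al. (2026) treat separable quadratics under explicit integer constraints.

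OpenAI (2026a) recently gave a strongly polynomial algorithm for explicitly listed linear programs. This does not settle the oracle problem, because even the matching polytope has no formulation of subexponential size (Rothvoss, 2017).

In this paper we answer the question with a quasi-polynomial bound:

- Problem (1) is solved exactly and deterministically in $N^{O(\log N)}$ steps, for every output space and all real data.
- The same bound holds for every convex quadratic over $\operatorname{conv}\mathcal Z$, and thus for kernels.
- Feasibility under any number of real side constraints is decided in quasi-polynomial time.

Several ideas are borrowed. Combining an online calibration of magnitudes with a recursive search is the approach of OpenAI (2026a), which builds on Soleymani and Farina (2026). The pattern of Algorithm 2 (two monotone passes, one call at half the scale, one reweighted call) is adapted, from memory, from work on mean-payoff games (OpenAI, 2026b); see also Parys (2019). Our local step is a rescaling step in the spirit of Chubanov (2015). No theorem from these works is used in our proofs.

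Those searches keep their state on an explicit list of coordinates, which an oracle polytope does not supply. Our main contribution is a search over *flags of rational subspaces*, in which the coordinate system itself changes during the run.

Section 2 introduces reduced problems and their certificates. Section 3 presents the algorithm and the main theorem. Section 4 gives applications and Section 5 concludes. The analysis is in Appendix A.

## 2. Reduced Problems and Their Certificates

Put $d=2N+2$ and $H=2^{d^2}$. A nonzero integer vector is *short* if its entries have absolute value at most $H$. Logarithms are binary, and "polynomial" means polynomial in $d$ unless stated otherwise. An *operation* is an addition, subtraction, multiplication, division or comparison of reals. A *root extraction* computes the $k$-th root of a positive real, where $k$ has polynomially many bits. There is no floor operation.

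For nonempty $\mathcal U\subseteq\mathcal Z$, the *reduced problem* $F_{\mathcal U}$ is (1) with $\mathcal U$ in place of $\mathcal Z$. With $Q=A^\top A$, its dual is

$$\min_{x\in\operatorname{conv}\mathcal U}\Phi(x):=\tfrac12\langle x,Qx\rangle-\langle b,x\rangle. \tag{2}$$

The optimal value of (2) is $-\min F_{\mathcal U}$, and every optimal $x$ gives the unique minimizer $w=-Ax$. We always store $w$ through such an $x$, so that only $Q$ and $b$ are needed.

A set $B\subseteq\mathcal Z$ is a *basis* if the system

$$x=\sum_{z\in B}\alpha_zz,\qquad \sum_{z\in B}\alpha_z=1,\qquad \langle Qx-b,z\rangle+\xi=0\quad(z\in B) \tag{3}$$

has a unique solution and all $\alpha_z$ are positive. Then $|B|\le N+1$, and $w_B=-Ax$ minimizes $F_B$. A basis $B\subseteq\mathcal U$ is *optimal for* $\mathcal U$ if $F_{\mathcal U}(w_B)=F_B(w_B)$. In that case $w_B$ also minimizes $F_{\mathcal U}$.

Every inclusion-minimal $B\subseteq\mathcal U$ with $\min F_B=\min F_{\mathcal U}$ is an optimal basis. Indeed, minimality makes its optimal coefficients positive, so they satisfy (3). If (3) had another solution, we could move along the line of solutions until a coefficient vanished, contradicting minimality. Uniqueness of the minimizer of $F_B$ then gives optimality for $\mathcal U$.

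Let $K_{\mathcal U}=\operatorname{cone}\{(z,1):z\in\mathcal U\}$, and let $K_{\mathcal U}^*$ be its dual cone. For an optimal basis, $s:=(Qx-b,\xi)$ lies in $K_{\mathcal U}^*$. A *certificate* of $\mathcal U$ is an optimal basis together with a decomposition

$$s=\sum_j\mu_jh_j,$$

where all $\mu_j>0$ and the $h_j\in K^*_{\mathcal U}$ are short and linearly independent. The numbers $\alpha_z$ and $\mu_j$ are its *weights*.

To obtain such a decomposition, intersect $K^*_{\mathcal U}$ with an orthant containing $s$. Repeatedly subtract the largest feasible multiple of an extreme ray of the smallest face containing the remainder. The rays have short generators by Cramer's rule. If $\mathcal U$ is listed explicitly, this takes $(|\mathcal U|d)^{O(1)}$ operations of Gaussian elimination and ratio tests.

We use the following published results.

**Fact 1** (Frank and Tardos, 1987). *Given $\theta\in\mathbb R^M$ and an integer $E\ge2$, one can find in time polynomial in $M$ and $\log E$:*

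*(a) a decomposition $\theta=\sum_j\lambda_ja_j$, with $\lambda_j>0$ and linearly independent integer vectors $a_j$ of polynomial bit size, such that $\lambda_{j+1}\|a_{j+1}\|_\infty\le\lambda_j/E$;*

*(b) an integer vector $\tilde\theta$ of polynomial bit size with $\operatorname{sgn}\langle\tilde\theta,a\rangle=\operatorname{sgn}\langle\theta,a\rangle$ for all integer $a$ with $\|a\|_1<E$.*

The procedure reads only polynomially many leading bits of each normalized remainder. These bits are determined by signs of integer combinations of the entries of $\theta$, so it applies to real vectors too.

**Fact 2** (Grötschel et al., 1988, Chapters 4 and 6). *The following take oracle-polynomial time.*

*(a) For a rational polyhedron generated by vectors of polynomial bit size, linear optimization (including the test for emptiness) and separation reduce to each other.*

*(b) A convex function that can be evaluated to any precision can be minimized over a cube to precision $2^{-k}$, if $k$ and the bit sizes of the cube and of a Lipschitz constant are polynomial.*

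*(c) Let $\nu$ be a norm on a rational subspace of $\mathbb R^d$ that can be evaluated to any precision and is within a factor $2^{\mathrm{poly}}$ of $\|\cdot\|_\infty$. One can find a Euclidean norm $|\cdot|$ with $|u|\le\nu(u)\le2d^2|u|$.*

**Fact 3** (Grigoriev and Pasechnik, 2005). *Whether a fixed number of real quadratic equations in $O(d)$ variables have a common real solution can be decided with polynomially many operations.*

Slack variables extend Fact 3 to weak and strict inequalities.

## 3. Exact Cutting Plane Algorithm (ECA)

The weights of a certificate can differ by arbitrarily many orders of magnitude. An ordinary solver works through these magnitudes a few bits at a time, which is why its running time depends on the data. We make three changes.

**Change 1.** We search for a rational subspace that contains the vectors $(z,1)$, $z\in B$, and is orthogonal to the $h_j$. Given this subspace, the solution follows by linear algebra.

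**Change 2.** The search is recursive in the *logarithms* of the weights. It therefore covers a doubly exponential range in quasi-polynomial time.

**Change 3.** We learn the relevant magnitudes from failures. The search, called GUESS, receives a list $\Theta$ of previously seen weights. Each failure supplies a weight of a new kind.

**Algorithm 1** Exact Cutting Plane Algorithm (ECA)

1. Start with an empty list $\Theta$.
2. Compute $w:=\mathrm{GUESS}(\mathcal Z,\Theta)$. Evaluate $F(w)$ using Fact 1(b) and one more oracle call. Let $\mathcal U$ be the set of all oracle answers received in this step.
3. Compute a certificate of $\mathcal U$, with basis $B$, by Lemma 6.
4. If $w=w_B$, return $w$ and $B$. Otherwise append the weights of the certificate to $\Theta$ and go to Step 2.

**Theorem 1.** *Given $Q$, $b$ and the inference oracle, Algorithm 1 returns the exact minimizer of (1) and an optimal basis for $\mathcal Z$. It is deterministic, and it uses $N^{O(\log N)}$ operations and oracle calls and $N^{O(1)}$ root extractions.*

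The proof is given in Appendix A.

**Remark 1.** Forming $Q$ takes $O(nN^2)$ operations. Apart from this, the cost does not depend on $n$. All oracle queries have polynomial bit size.

**Remark 2.** Roots are used only to choose scalings, and the returned solution is a rational function of the data. The theorem concerns the real-number model. We make no claim about the bit size of intermediate numbers.

The remainder of this section defines GUESS for an arbitrary nonempty $\mathcal U\subseteq\mathcal Z$ given by its own oracle.

### 3.1 Frames and Splittings

Fix a certificate of $\mathcal U$. It is unknown to the algorithm. It defines two lists of at most $d$ short vectors in $\mathbb R^d=\mathbb R^{N+1}\times\mathbb R^{N+1}$, called the two *sides*:

- the *primal elements* $g$ are the vectors $((z,1),0)$ with weights $\alpha_z$, and $(0,h_j)$ with weights $\mu_j$;
- the *dual elements* $f$ are the vectors $(h_j,0)$ with weights $\mu_j$, and $(0,(z,1))$ with weights $\alpha_z$.

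We write $\omega_e$ for the weight of an element $e$.

An integer vector is *admissible* if its entries have absolute value at most $8^dH$. For a rational subspace $U$, let $\operatorname{core}(U)$ be a subspace of $U$ that is spanned by admissible vectors and contains every short vector of $U$. Lemma 1 computes one.

A *frame* $c$ is a vector-space basis $v_1,\dots,v_d$ of admissible vectors, with real *levels* $c_1\ge\dots\ge c_d$. Put $V_t(c)=\operatorname{span}\{v_j:c_j\ge t\}$, and define $V_{>t}(c)$ likewise. The levels of primal and dual elements are

$$c(g)=\max\{t:g\in V_t(c)\},\qquad c(f)=\max\{t:f\not\perp V_t(c)\}.$$

We write $c\le c'+r$ if $V_t(c)\subseteq V_{t-r}(c')$ for all $t$. This implies $c_j\le c'_j+r$ for every index and $c(e)\le c'(e)+r$ for every element. Two frames are *within* $r$ if this relation holds in both directions.

Suppose each element has a real *height* $y_e$, for instance $\log\omega_e$. Define the *gaps*

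$$\gamma_g(c)=y_g-c(g),\qquad \gamma_f(c)=y_f+c(f).$$

The *deficit* of an element is the largest gap on its side minus its own gap.

A *splitting* of $c$ is a family of rational subspaces with $V_{>t}(c)\subseteq S_t\subseteq V_t(c)$. There is a choice only when $t$ is one of the levels. The splitting *serves* $g$ if $g\in S_{c(g)}$, and it serves $f$ if $f\perp S_{c(f)}$.

Whenever a splitting is returned below, we first replace $S_t$ by $V_{>t}(c)+\operatorname{core}(S_t)$. Served elements remain served, and each $S_t$ is then spanned by admissible vectors.

### 3.2 The Recursive Search

Let $P$ be the least power of two with $P\ge96d$. Let $h=O(\log d)$ be the least integer with $(6/5)^h>d^8$. Lemma 4 provides a polynomial procedure LOCAL that serves the elements of deficit at most $P$. The procedure SPLIT extends this to deficits up to a given *scale* $W$, a power of two.

Cut the index set $\{1,\dots,d\}$ wherever $c_j-c_{j+1}>16W$. The resulting intervals are the *blocks* of $(c,W)$. The block $I(e)$ of an element is the one containing the indices $j$ with $c_j=c(e)$.

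Each call carries a *record* $\mathcal R$. This is a list whose entries are primal marks, dual marks and hints. A *hint* assigns a subspace to each index, and it will be constant on blocks. If $T$ is its subspace on $I(e)$, the hint *favors* a primal element $e$ when $e\in T$, and a dual element $e$ when $e\perp T$.

Suppose that the record has $k$ marks of the side of $e$ and $r$ hints, of which $l$ favor $e$. We define

$$\operatorname{mass}(e)=d^{-4}(4/3)^k(4/5)^l(3/2)^{r-l}. \tag{4}$$

**Algorithm 2** $\mathrm{SPLIT}(c,W,\mathcal R)$, for levels that are multiples of $\max\{1,W/P\}$

1. If $W<P$, return $\mathrm{LOCAL}(c)$.
2. If $\mathcal R$ has $h$ entries, do the following for each level $t=c_j$. Let $T_1,\dots,T_r$ be the subspaces that the hints assign to $j$, and return
$$S_t=V_{>t}(c)+\sum_J\Big(V_t(c)\cap\bigcap_{i\in J}T_i\Big).$$
The sum is over those $J\subseteq\{1,\dots,r\}$ for which a primal element favored by exactly the hints in $J$ would have mass at most 1.
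3. Set $\delta:=W/P$ and $p:=c$.
4. *Upward pass.* Compute $S:=\mathrm{SPLIT}(p,\delta,\mathcal R+\text{primal mark})$. For all $t\in\delta\mathbb Z$ simultaneously, add $\operatorname{core}(S_t\cap V_{t+\delta-3W}(c))$ to $V_{t+\delta}(p)$. Repeat until $p$ does not change.
5. *Downward pass.* Compute $S:=\mathrm{SPLIT}(p,\delta,\mathcal R+\text{dual mark})$. For all $t\in\delta\mathbb Z$ simultaneously, replace $V_t(p)$ by $S_t+V_{t+3W}(c)$. Repeat until $p$ does not change.
6. For each block $I$ of $(c,W)$, let $t_I=p_j$, where $j$ is the $\lceil|I|/2\rceil$-th index of $I$. Obtain $\hat p$ from $p$ by changing every level within $16d\delta$ of some $t_I$ to $t_I$.
7. Compute $S':=\mathrm{SPLIT}(\hat p,W/2,\mathcal R)$. Form the hint that assigns $S'_{t_I}$ to the indices in $I$.
8. Compute $S'':=\mathrm{SPLIT}(c,W,\mathcal R+\text{this hint})$.
9. Return
$$S_t=V_{>t}(c)+\big(V_t(c)\cap V_{t+2W}(p)\big)+\big(S''_t\cap V_{t-W}(p)\big). \tag{5}$$

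In Steps 4 and 5 the new subspaces are nested and spanned by admissible vectors, so a greedy choice of basis turns them into a frame. A frame "does not change" if all its subspaces stay the same.

### 3.3 From a Splitting to a Solution

GUESS$(\mathcal U,\Theta)$ obtains LOCAL and a scale $W_0$ from Lemma 4. It calls SPLIT on the standard basis with all levels zero, scale $W_0$ and an empty record.

Let $L$ be the projection of the returned subspace $S_0$ onto the first $N+1$ coordinates. GUESS minimizes $\Phi$ over the affine space $\{x:(x,1)\in L\}$ by linear algebra and returns $-Ax$. If there is no minimizer, it returns $0$.

## 4. Applications

### 4.1 Structured Output SVMs

Suppose that each label of example $i$ is described by a vector in $\mathcal Z_i\subseteq\{0,1\}^{N_i}$, with one coordinate constantly equal to 1. Suppose also that the features and the loss are linear in this vector.

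The margin re-scaling objective (Franc and Sonnenburg, 2009, Equations 1 and 15) then has the form (1), with $\mathcal Z=\prod_i\mathcal Z_i$ and $N=\sum_iN_i$. One oracle call is one inference per example, under given part scores.

Theorem 1 therefore gives exact training for sequences, parse trees, arborescences and non-bipartite matchings. Because only $Q$ is used, the parts may also be compared through a kernel.

### 4.2 Optimization over Oracle Polytopes

Every positive semidefinite $Q$ has the form $A^\top A$, and the algorithm never needs $A$. Thus Theorem 1 minimizes any convex quadratic over $\operatorname{conv}\mathcal Z$. It returns the minimizer as a convex combination of at most $N+1$ points of $\mathcal Z$.

**Corollary 1.** *Given $k$ real inequalities $Gx\le a$, one can find a point of $\operatorname{conv}\mathcal Z$ satisfying them, or report that none exists, within the bounds of Theorem 1 with $N+k$ in place of $N$.*

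PROOF: Put $\Lambda=\|a\|_\infty+2^N\max_i\sum_j|G_{ij}|$. Minimize $\|Gx+\Lambda u-a\|^2$ over $(x,u)\in\operatorname{conv}(\mathcal Z\times\{0,1\}^k)$. Every slack is at most $\Lambda$, so the minimum is zero exactly when the system is feasible. ■

## 5. Conclusions

An inference oracle suffices to train a structured SVM exactly, in a quasi-polynomial number of steps that does not depend on the numerical data. The result extends the data independence of Frank and Tardos (1987) from linear objectives to convex quadratic objectives and to feasibility under real side constraints, at a quasi-polynomial price.

The algorithm is a complexity result and has not been implemented. We have not obtained a polynomial bound, and we have not removed the root extractions. Both remain open.

## Appendix A. Convergence Analysis

Let $\kappa\ge P$ be the polynomially bounded integer from Lemma 5. A list $\Theta=(\omega_1,\dots,\omega_M)$ *covers* a number $\omega>0$ if

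$$\Big|\log\omega-\sum_i\sigma_i\log\omega_i\Big|\le\kappa\quad\text{for some }\sigma\in\{-1,0,1\}^M.$$

The algorithm never has to test this condition. Most of the work goes into the following auxiliary theorem.

**Theorem 2.** *For a list $\Theta$ of length at most $\kappa d$, GUESS$(\mathcal U,\Theta)$ uses $d^{O(\log d)}$ operations and oracle calls. It also uses polynomially many roots, which depend only on $\Theta$. If $\Theta$ covers all weights of some certificate of $\mathcal U$, then GUESS returns the minimizer of $F_{\mathcal U}$, however the oracle breaks ties.*

Lemmas 1–4 lead to Theorem 2. Lemmas 5 and 6 then remove the covering assumption.

**Lemma 1.** *Let $U$ be a rational subspace of polynomial bit size, and let $\nu$ be a norm on $U$ as in Fact 2(c). In polynomial time one can find integer vectors in $U$, each with $\nu\le8^d$, whose span contains every integer vector of $U$ with $\nu\le1$.*

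PROOF: Compute a basis $u_1,\dots,u_k$ of $U\cap\mathbb Z^d$ that is reduced, in the sense of Lenstra et al. (1982), for the Euclidean norm of Fact 2(c). Let $j$ be the last index whose Gram–Schmidt vector has length at most 1, with $j=0$ if there is none.

Every lattice vector of length at most 1 lies in the span of $u_1,\dots,u_j$. Reducedness gives $|u_i|\le2^{d/2}$ for $i\le j$. Hence $\nu(u_i)\le2d^22^{d/2}\le8^d$. ■

Taking $\nu=\|\cdot\|_\infty/H$ gives $\operatorname{core}(U)$.

In a call of SPLIT, define the *load* of a side as

$$\sum_e\operatorname{mass}(e)\,|I(e)|^3,$$

summed over its elements of deficit at most $16W$. The block-size factor is what handles the changing coordinates. An element whose block breaks up contributes much less load. An element whose block survives stays close to the level $t_I$, where a single subspace can record its label.

**Lemma 2.** *Fix heights such that LOCAL serves all elements of deficit at most $P$ whenever it is called. Start SPLIT with an empty record. Then in every call, and for each side separately, if the load is at most 1, the output serves all elements of that side with deficit at most $W$.*

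*If the initial levels and scale have polynomial bit size, SPLIT makes $d^{O(\log d)}$ calls, each with polynomial work. This bound needs no assumption on the heights.*

PROOF: *Movement and cost.* An upward step takes $p$ to a frame $p'$ with $p\le p'\le p+\delta$. A downward step gives $p-\delta\le p'\le p$. Both preserve $c-3W\le p\le c+3W$.

Each change moves $\sum_jp_j$ by at least $\delta$, so a pass makes at most $6dP+1$ calls. Only Step 7 leaves the length of the record unchanged, and it halves the scale. If the initial scale is $W_0$, the number of calls is therefore

$$\big(d(1+\log W_0)\big)^{O(h)}=d^{O(\log d)}.$$

Step 2 has at most $2^h=d^{O(1)}$ terms. All stored subspaces are spanned by admissible vectors, and all levels stay within $8W_0$ of their initial values. The work per call is thus polynomial.

*Comparison with the parent call.* Each call in Steps 4–7 has scale at most $W/2$ and a frame within $4W$ of $c$. A cut of $(c,W)$ keeps a width greater than $8W$, so it remains a cut. Every element also stays on its own side of the cut, because its level and all the $c_j$ move by at most $4W$.

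Consequently, blocks of elements only shrink. Existing hints remain constant on blocks and keep favoring the same elements.

Deficits change by at most $8W$. An element counted in the load of such a call therefore has deficit at most $16W$ at $c$, and is counted in the parent's load. So in Steps 4–7, a side's load can exceed its load in the parent only when a mark of that side is added.

We now use induction over the recursion tree.

*Base cases.* Step 1 is correct by assumption. In Step 2, an element that must be served has mass at most 1. If it is primal, it belongs to the summand indexed by its favoring hints.

Suppose it is dual, with favoring set $J'$, and let $J$ index any summand. If $J\cap J'=\emptyset$, each entry of the record contributes a factor of at least $6/5$ to the product of the two masses. The product is then at least $d^{-8}(6/5)^h>1$, a contradiction. Thus the element is orthogonal to some $T_i$ with $i\in J$. It follows that it is orthogonal to every summand, as well as to $V_{>t}(c)$.

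*The passes.* Fix a side with load at most 1, and let $\Gamma(\cdot)$ be its largest gap. We claim that $\Gamma(p)$ never increases.

In the pass that adds this side's mark, its gaps can only decrease. In the other pass, its load is at most 1 in every call. By induction its elements of deficit at most $\delta$ are served, so they keep their levels. The other gaps increase by at most $\delta$. This proves the claim.

Consider the last call of the pass that adds this side's mark. Let $p^\circ$ be its frame, which the call leaves unchanged.

*Case A: the side's load in that call is at most 1.* Then an element of largest gap is served. Let $t$ be its level in $p^\circ$.

If it is a primal element $g$, then $g\in S_t$ is short and was not raised. Hence $g\notin V_{t+\delta-3W}(c)$. Since all levels are multiples of $\delta$, this gives $c(g)\le t-3W$.

If it is a dual element $f$, then $f\perp S_t$, while $V_t(p^\circ)=S_t+V_{t+3W}(c)$. Hence $c(f)\ge t+3W$.

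In both cases the final frame $p$ satisfies

$$\Gamma(p)\le\Gamma(p^\circ)\le\Gamma(c)-3W. \tag{6}$$

*Case B: the side's load in that call exceeds 1.* Let $\mathcal H$ consist of the elements counted in that load whose block in $(p^\circ,\delta)$ contains more than half of their block in $(c,W)$. Let $X$ be their contribution to the parent's load. Then

$$1<\tfrac43\big(X+\tfrac18(1-X)\big),\qquad\text{so}\qquad X>\tfrac57.$$

Take $e\in\mathcal H$, with parent block $I$. Its block in $(p^\circ,\delta)$ contains the middle index of $I$. Its level is therefore within $16(d-1)\delta$ of the level of that index.

On the dual side $p=p^\circ$, so $|p(e)-t_I|\le16d\delta$.

On the primal side the downward pass follows. During it, $\Gamma$ stays constant and no level rises. The deficit of $e$ therefore stays at most $16\delta$, and its level falls by at most $16\delta$. Hence $p(e)\ge t_I-16d\delta$.

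The numbers $t_I$ are more than $10W$ apart, so Step 6 applies a nondecreasing map to all levels, including those of elements. Thus $\hat p(e)=t_I$ on the dual side and $\hat p(e)\ge t_I$ on the primal side. In either case the deficit of $e$ at $\hat p$ is at most

$$16\delta+32d\delta\le W/2.$$

The side's load in Step 7 is at most 1, so $S'$ serves $e$. The subspaces of a splitting are nested, so the new hint favors $e$. The load in Step 8 is consequently at most

$$\tfrac45X+\tfrac32(1-X)\le1.$$

By induction, $S''$ serves all elements of this side with deficit at most $W$ at $c$.

*The output.* Let $e$ be such an element. Put $t=c(e)$ and $\Delta=\Gamma(c)-\Gamma(p)\ge0$.

If $e=g$ is primal, the definition of the gaps gives $p(g)\ge t-W+\Delta$. In Case A, (6) places $g$ in the second term of (5). In Case B, it lies in the third.

If $e=f$ is dual, then $p(f)\le t+W-\Delta$. Thus $f$ is orthogonal to the first two terms of (5). It is orthogonal to $V_{t-W}(p)$ in Case A and to $S''_t$ in Case B, hence to the third term as well. ■

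**Lemma 3.** *Given a frame and the numbers $2^{c_j}$, one can compute a splitting with polynomially many operations and oracle calls that has the following property. For every certificate of $\mathcal U$, with heights $y_e=\log\omega_e$, it serves all elements of deficit at most $P$.*

PROOF: Put $K=K_{\mathcal U}\times K^*_{\mathcal U}$. Primal elements lie in $K$ and dual elements lie in $K^*$. Let $\mathcal C$ be the convex cone of positive multiples of the points

$$\big((x',1),(Qx'-b,\xi')\big),\qquad \xi'\le\langle b-Qx',x'\rangle. \tag{7}$$

Define

$$\mathbf p=\sum_g\omega_gg=((x,1),s),\qquad \mathbf q=\sum_f\omega_ff=(s,(x,1)).$$

By (3), $\xi=\langle b-Qx,x\rangle$, so $\mathbf p\in\mathcal C$. The inner product of $\mathbf q$ with the point (7) is at most $-\langle x'-x,Q(x'-x)\rangle$. Hence $\mathbf q$ is nonpositive on $\mathcal C$.

*A separating seminorm.* For $u=\sum_ju_jv_j$, call $u_j2^{-c_j}$ its scaled coordinates, and let $\|u\|_c$ be their maximum norm. Let $D_K$ be the distance to $K$ in this norm. Let $D_{\mathcal C}$ be the distance to $\mathcal C$ in the Euclidean norm of the scaled coordinates. For $\eta>0$, define

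$$\phi(u)=\inf_a\big[D_K(a+u)+D_K(a-u)+D_{\mathcal C}(a)+\eta\|a\|_c\big]. \tag{8}$$

This function is convex, even and positively homogeneous, and $\phi(u)\le2\|u\|_c$.

By Cramer's rule there is a known $\beta=2^{\mathrm{poly}}$ such that

$$\|g\|_c\le\beta2^{-c(g)},\qquad |\langle f,u\rangle|\le\beta2^{c(f)}\|u\|_c$$

for all elements. Put $E=2d\beta2^P$. Let $\Gamma_1$ and $\Gamma_2$ be the largest primal and dual gaps.

Suppose $g$ has level $t$ and deficit at most $P$. With $a=\mathbf p/\omega_g$, the three distances in (8) vanish at $u=g$. Moreover, $\|\mathbf p\|_c\le d\beta2^{\Gamma_1}$ and $\omega_g\ge2^{\Gamma_1-P+t}$. Therefore

$$2^t\phi(g)\le\eta E. \tag{9}$$

Suppose $f$ has level $t$ and deficit at most $P$. Every subsum of $\mathbf q$ has dual norm at most $\Omega=d\beta2^{\Gamma_2}$. For any $a$ and $u$, writing $D_\pm=D_K(a\pm u)$, we have

$$\omega_f\langle f,a\pm u\rangle\ge-\Omega D_\pm,\qquad
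\langle\mathbf q-\omega_ff,a\rangle\ge-\tfrac\Omega2(D_++D_-),\qquad
\langle\mathbf q,a\rangle\le\Omega D_{\mathcal C}(a).$$

Together these give $\omega_f|\langle f,u\rangle|\le2\Omega\phi(u)$. Since $\omega_f\ge2^{\Gamma_2-P-t}$,

$$|\langle f,u\rangle|\le E\,2^t\phi(u). \tag{10}$$

*Rounding.* Choose $\eta=1/(2\cdot8^dE^2)$. For each level $t$, apply Lemma 1 to $V_t(c)$ with the norm

$$\nu(u)=\max\big\{\|u\|_\infty/H,\ 2^t\phi(u)/(\eta E)\big\}.$$

Let $S_t$ be the span of the resulting vectors and $V_{>t}(c)$. By (9), $\nu(g)\le1$, so $g\in S_t$. By (10), every resulting vector $u$ satisfies $|\langle f,u\rangle|\le1/2$. This inner product is an integer, so it is zero. Hence $f\perp S_t$.

*Evaluation of $\nu$.* For $u\in V_t(c)$, the scaled coordinates of $2^tu$ are at most $2^{\mathrm{poly}}\|u\|_\infty$. Thus $\nu$ is within a factor $2^{\mathrm{poly}}$ of $\|\cdot\|_\infty$, and these coordinates can be approximated by bisection.

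In (8) we may restrict to $\|a\|_c\le2\|u\|_c/\eta$. The objective is convex and $O(d)$-Lipschitz in scaled coordinates. By Fact 2(b) and bisection, it suffices to compare each of the two distances with a given number $r$.

The condition $D_{\mathcal C}(a)<r$ asks for a point $((X,\tau),(QX-\tau b,\Xi))$ at Euclidean distance less than $r$ from $a$, with $\tau>0$ and $\tau\Xi\le\tau\langle b,X\rangle-\langle X,QX\rangle$. These are three inequalities of degree at most two, so Fact 3 applies.

The condition $D_K(a)\le r$ asks whether $K$ meets a box in frame coordinates with real bounds. The feasible vectors of bounds form a polyhedral cone whose generators have polynomial bit size. This cone is therefore described by integer inequalities of polynomial bit size. Fact 1(b) replaces the bounds by integers without changing the answer. Finally, the inference oracle and Fact 2(a) provide separation for both $K^*_{\mathcal U}$ and $K_{\mathcal U}$, and decide the resulting rational problem. ■

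**Lemma 4.** *From a list $\Theta$ of polynomial length one can construct a polynomial procedure LOCAL and a power of two $W_0$ of polynomial bit size, using polynomially many operations and roots, with the following property. If $\Theta$ covers all weights of a certificate, there are heights $y_e\in[-W_0/2,W_0/2]$ for which LOCAL serves all elements of deficit at most $P$, in every frame with integer levels of polynomial bit size.*

PROOF: *Scales.* Let $\theta\in\mathbb R^M$ contain the logarithms of the entries of $\Theta$. Apply Fact 1(a) with $E=32dM$, taking the empty decomposition if $M=0$. No logarithm has to be computed, because the sign of an integer combination of logarithms is found by comparing products of powers.

Keep the terms with coefficient at least $32d\kappa$, and renumber them so that $\lambda_1<\dots<\lambda_J$. Let $r$ be the sum of the other terms. Their norms decrease geometrically. Hence $\|r\|_\infty\le2^{\mathrm{poly}}$, and $M\|r\|_\infty\le\lambda_1/(16d)$ if $J\ge1$. Put

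$$\lambda_0=1,\qquad D_0=\kappa+\lceil M\|r\|_\infty\rceil,\qquad D_j=M\|a_j\|_\infty\ \ (j\ge1),\qquad R_j=8dD_j.$$

The ceiling is found by bisection. Set $\lambda_{J+1}=R_J\lambda_J$. Then

$$R_j\lambda_j\le\lambda_{j+1}\qquad(0\le j\le J). \tag{11}$$

For $1\le j\le J$, the number $\lambda_j$ is a rational combination of the entries of $\theta$, with coefficients of polynomial bit size. Thus $2^{\lambda_j}$ is obtained by repeated squaring and one root extraction.

Put $\Pi_j=R_0\cdots R_{j-1}$. Every real $t$ has a unique expansion $t=\sum_{j=0}^{J+1}t_j\Pi_j$, where $0\le t_j<R_j$ for $j\le J$ and all digits except $t_0$ are integers. Define

$$\psi(t)=\sum_{j=0}^{J+1}t_j\lambda_j.$$

By (11), $\psi$ is strictly increasing.

*Heights.* A covered weight can be written as $\log\omega_e=\sum_{j=0}^Jk_j\lambda_j$, where $|k_j|\le D_j$ and $k_j$ is an integer for $j\ge1$. Define $y_e=\sum_jk_j\Pi_j$. Then $|y_e|\le\Pi_{J+1}/2$. Let $W_0$ be the least power of two with $W_0\ge\Pi_{J+1}$.

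*The procedure.* Given $c$, choose an integer shift $\zeta$ such that digit $j$ of each $c_i+\zeta$ lies in $[2D_j,R_j-2D_j)$, for all $j\le J$. Choose the digits of $\zeta$ starting from the lowest. At digit $j$, each of the $d$ levels excludes a cyclic interval of $4D_j$ values, out of $8dD_j$. A valid digit thus exists and can be found by sorting.

Let $c'$ have the same basis as $c$, with levels $\psi(c_i+\zeta)$. The numbers $2^{c'_i}$ are products of integer powers of the $2^{\lambda_j}$. LOCAL applies Lemma 3 to $c'$. The two frames have the same chain of subspaces, so the result can be read as a splitting of $c$.

Since $P\le D_0$, the choice of $\zeta$ rules out carries in

$$\psi(c_i+\zeta\pm y_e+\tau)=\psi(c_i+\zeta)\pm\log\omega_e+\tau\qquad(|\tau|\le P).$$

With the true heights $\log\omega_e$, the gaps at $c'$ are therefore $-\psi(\zeta-\gamma_g(c))$ and $\psi(\zeta+\gamma_f(c))$. These maps preserve the order of the gaps on each side, and they preserve every difference of size at most $P$ between two gaps. An element of deficit at most $P$ at $c$ has the same deficit at $c'$, and is served. ■

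PROOF OF THEOREM 2: The cost follows from Lemmas 2–4. Suppose that $\Theta$ covers a certificate, and use the heights from Lemma 4.

In the initial call every deficit is at most $W_0$, and each load is at most $d\cdot d^{-4}\cdot d^3=1$. By Lemma 2, $S_0$ contains all primal elements and is orthogonal to all dual elements. Thus $(x,1)\in L$ and $s\perp L$.

It follows that $\langle Qx-b,x'-x\rangle=0$ whenever $(x',1)\in L$. For such $x'$,

$$\Phi(x')=\Phi(x)+\tfrac12\|Ax'-Ax\|^2.$$

So a minimizer on this affine space exists, and every minimizer gives $-Ax'=-Ax$. ■

The next lemma is a counting version of the classical bound on the rank of a valuation by the transcendence degree.

**Lemma 5.** *There is a polynomially bounded integer $\kappa\ge P$, depending only on $d$, with the following property. Start with an empty list. Repeatedly append the weights of a certificate of any subset of $\mathcal Z$, provided that the list does not already cover all of them. Then there are fewer than $\kappa$ extensions.*

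PROOF: Apply Cramer's rule to (3) and to $s=\sum_j\mu_jh_j$. Every weight is a quotient of two integer polynomials in the at most $d^2$ entries of $(Q,b)$, with denominator nonzero at the data. The degrees are at most $d$. The sums of absolute coefficients are at most $2^\ell$, for a polynomial $\ell$. Choose $\kappa=O(d^2\log d)$ with $\kappa\ge P$ and

$$2^\kappa>(\kappa d+1)^{d^2}\big(\kappa(\ell+1)+2\big). \tag{12}$$

Suppose there are $\kappa$ extensions. From extension $i$, select an uncovered weight $\omega_i=U_i/U'_i$. For $I\subseteq\{1,\dots,\kappa\}$, form the polynomial

$$U_I=\prod_{i\in I}U_i\prod_{i\notin I}U'_i.$$

A sum of these polynomials over a family of sets has at most $(\kappa d+1)^{d^2}$ coefficients, each of absolute value at most $2^{\kappa(\ell+1)}$. There are $2^{2^\kappa}$ families. By (12), two of them have the same sum.

Evaluate their difference at the data and divide by $\prod_iU'_i$. A nonempty signed sum of the positive numbers $\prod_{i\in I}\omega_i$ vanishes. Its two largest terms must be within a factor $2^\kappa$ of each other. Hence

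$$\Big|\sum_i\sigma_i\log\omega_i\Big|\le\kappa$$

for some nonzero $\sigma\in\{-1,0,1\}^\kappa$. The last weight with $\sigma_i\ne0$ was therefore covered by the earlier ones, a contradiction. ■

**Lemma 6.** *A certificate of an explicitly listed set $\mathcal U$ can be computed with $|\mathcal U|^{O(1)}d^{O(\log d)}$ operations and polynomially many roots.*

PROOF: Keep a separate list $\Theta'$, initially empty. Run GUESS on subsets of $\mathcal U$, implementing their oracles by scanning with fixed tie-breaking. The *report* of a subset $\mathcal V$ is the pair $(w,F_{\mathcal V}(w))$, where $w=\mathrm{GUESS}(\mathcal V,\Theta')$.

To *prune* $\mathcal V$, delete single points for as long as some deletion leaves a nonempty set with the same report. Let $B$ be the final set. Pruning *succeeds* if $B$ is a basis and $w_B=w$. In that case $B$ is optimal for $\mathcal V$, and the report of $\mathcal V$ is its true minimizer and minimum.

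If pruning $\mathcal U$ succeeds, complete the basis to a certificate and stop. Otherwise take the final set $B$, and prune each nonempty set $B\setminus\{z\}$. If one of these attempts fails, replace $B$ by its final set and repeat. Since $B$ shrinks, we reach a final set of a failed pruning for which all these attempts succeed. There are two cases.

- One of the bases found, say for $B\setminus\{z\}$, is optimal for $B$. Then GUESS is wrong on $B$. Otherwise $B$ and $B\setminus\{z\}$ would have the same report, and $z$ could have been deleted.
- None of them is optimal for $B$. By uniqueness of minimizers, every deletion then lowers the minimum. Thus $B$ is minimal, and so it is a basis. Its pruning failed, so GUESS is again wrong on $B$.

In both cases we know an optimal basis of a set on which GUESS is wrong. Complete it to a certificate. By Theorem 2, $\Theta'$ does not cover all its weights. Append them and restart.

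By Lemma 5 there are fewer than $\kappa$ restarts. Each round calls GUESS $O(|\mathcal U|^4)$ times, and the roots are computed once per round. ■

PROOF OF THEOREM 1: Consider one iteration of Algorithm 1. Every oracle answer in Step 2 belongs to $\mathcal U$ and is a maximizer over $\mathcal Z$, hence also over $\mathcal U$. The run of GUESS is therefore also a valid run on $\mathcal U$. The additional oracle call ensures that $F(w)=F_{\mathcal U}(w)$.

If $w=w_B$, then $F(w_B)=F_{\mathcal U}(w_B)=F_B(w_B)$. Thus $B$ is optimal for $\mathcal Z$, and $w=w^*$.

If $w\ne w_B$, Theorem 2 applied to $\mathcal U$ shows that $\Theta$ does not cover all weights of the certificate from Step 3. By Lemma 5, this happens fewer than $\kappa$ times.

There are thus at most $\kappa$ iterations. In each one, Theorem 2 bounds both the cost of Step 2 and $|\mathcal U|$ by $d^{O(\log d)}$. Lemma 6 gives a bound of the same form for Step 3. Only polynomially many lists occur in total, so only polynomially many roots are extracted. Since $d=2N+2$, the theorem follows. ■

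## References

S. Chubanov. A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming*, 153, 2015.

J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, and R. Weismantel. Block-structured integer and linear programming in strongly polynomial and near linear time. arXiv:2002.07745, 2020.

B. Cui, H. Li, and X. Miao. Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465, 2026.

D. Dadush, L. A. Végh, and G. Zambelli. On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820, 2026.

V. Franc and S. Sonnenburg. Optimized cutting plane algorithm for large-scale risk minimization. *Journal of Machine Learning Research*, 10:2157–2192, 2009.

A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

D. Grigoriev and D. V. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Computational Complexity*, 14:20–52, 2005.

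M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

T. Joachims, T. Finley, and C.-N. Yu. Cutting-plane training of structural SVMs. *Machine Learning*, 2009.

A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261:515–534, 1982.

C. H. Norton, S. A. Plotkin, and É. Tardos. Using separation algorithms in fixed dimension. *Journal of Algorithms*, 13:79–98, 1992.

OpenAI. Preprint on strongly polynomial linear programming, 2026a. Cited as described in *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations*, arXiv:2612.15390, Section 1.2.

OpenAI. Preprint on mean-payoff games in quasi-polynomial time, 2026b. Cited from memory; bibliographic details unverified.

P. Parys. Parity games: Zielonka's algorithm in quasi-polynomial time. In *Proceedings of MFCS*, 2019.

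T. Radzik. Newton's method for fractional combinatorial optimization. In *Proceedings of FOCS*, 1992.

T. Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6), 2017.

Soleymani and Farina. Work on recursive search for max-norm contractions, 2026. Cited as described in arXiv:2612.15390, Section 1.2.

C. H. Teo, Q. Le, A. Smola, and S. V. N. Vishwanathan. A scalable modular convex solver for regularized risk minimization. In *Proceedings of KDD*, 2007.

I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun. Large margin methods for structured and interdependent output variables. *Journal of Machine Learning Research*, 6:1453–1484, 2005.
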